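# THE BEST FORM OF HALF-QUADRATIC REGULARIZATION: MATCHING LOWER AND UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multiplicative and additive forms are two among infinitely many forms of half-quadratic regularization. We determine how fast the best form can be. We consider the Huber potential with threshold $\alpha\le 1/4$, all fixed forms with continuous curvature, and problems of any size whose solution edges and initial level set are bounded. The smallest worst-case error in the normalized cost after $k\ge2$ iterations is, up to absolute constants,
$$\frac{\log k}{k^2}+\frac{\alpha\log(1/\alpha)}{k}.$$
The lower bound holds already for denoising with a tight frame. It is attained by an explicit third form, tuned to $k$. For $k$ up to order $1/\alpha$, both classical forms have worst-case error of order $1/k$.

## 1. INTRODUCTION

Let an image $\hat x\in\mathbb R^p$ be restored from data $y\in\mathbb R^q$ as a minimizer of
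$$J(x)=\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx),\qquad\beta>0. \tag{1}$$
The $g_i^T$ are the rows of a matrix $G$ with $\ker A\cap\ker G=\{0\}$. Put $w(t)=\phi'(t)/t$. Throughout, for some $\alpha\in(0,1/4]$,
$$\begin{array}{l}\phi\text{ is even, convex and }C^1,\qquad|\phi'|\le\alpha,\\ w\text{ is nonincreasing on }(0,\infty),\qquad w(0):=w(0^+)=1.\end{array}\tag{2}$$
Examples are $\alpha\sqrt{\alpha^2+t^2}$, $\alpha^2\log\cosh(t/\alpha)$, and the Huber function, which equals $t^2/2$ for $|t|\le\alpha$ and $\alpha|t|-\alpha^2/2$ otherwise.

A *half-quadratic* (HQ) form is a representation
$$\phi(t)=\min_s\{Q(t,s)+\psi(s)\},\qquad Q(\cdot,s)\text{ quadratic}.\tag{3}$$
One inserts (3) in (1) and minimizes alternately over $x$ and the auxiliary variables. The usual choices are the multiplicative form $Q=st^2$ of Geman and Reynolds [1] and the additive form $Q=(t-s)^2/2$ of Geman and Yang [2].

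Nikolova and Ng [3, 4] compared the asymptotic rates of these two forms and found in favor of the multiplicative one; see also [5]. That form uses the tightest quadratic majorant of $\phi$ [6], and tightness also guides the recent design of weights for matrix problems [7]. For a finite number $k$ of iterations, the general guarantee is $O(1/k)$ under a bound on the initial level set [8, 9]. The negative results we know of concern particular weights: a single step can make little progress [7, 10], and the unsmoothed iteration can stall at a zero entry [11]. To our knowledge, the best rate that (3) allows has not been determined.

We determine it for the Huber function, for the forms and problems specified in Section 2. Section 3 proves a lower bound for all these forms, and Section 4 constructs a form that attains it. For other potentials satisfying (2), the two bounds match when $\alpha$ is small compared with $k^{-2}\log k$. Section 5 shows that both main forms are far from optimal, and that a form which gains a factor $L$ on the additive one gains at most a constant during a number of iterations proportional to $L$.

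The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 2. SOME FACTS ABOUT GENERAL HQ FORMS

### 2.1. Curvature of a form

Let $\sigma(t)$ be the minimizer selected in (3), and let $a(t)$ be the second derivative of $Q(\cdot,\sigma(t))$. The parabola $Q(\cdot,\sigma(t))+\psi(\sigma(t))$ lies above $\phi$ and touches it at $t$. Hence it equals
$$P(\tau;t)=\phi(t)+\phi'(t)(\tau-t)+\tfrac12a(t)(\tau-t)^2 .$$
Taking $\tau=-t$, or $\tau\to0$ if $t=0$, gives $a\ge w$. Conversely, $\phi(\sqrt\cdot)$ is concave, so $a\ge w$ implies $P(\cdot;t)\ge\phi$. Then (3) holds with $Q(\tau,s)=P(\tau;s)-\phi(s)$, $\psi=\phi$ and $\sigma(t)=t$. These facts are classical [6].

Accordingly, we call a **form** any continuous function $a\ge w$ on $\mathbb R$. No symmetry, monotonicity or modulus of continuity is required. The iteration is
$$x^{(k+1)}=\arg\min_x\Big\{\|Ax-y\|^2+\beta\sum_iP\big(g_i^Tx;\,g_i^Tx^{(k)}\big)\Big\}.\tag{4}$$
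Each step solves one linear system, with matrix $2A^TA+\beta G^T\mathrm{diag}\big(a(g_i^Tx^{(k)})\big)G$. The multiplicative form is $a=w$ and the additive form is $a=1$.

### 2.2. Worst-case error

A problem $(A,G,y,\beta,x^{(0)})$, of any dimensions, is *admissible* if $J$ has a minimizer $\hat x$ such that
$$\|G\hat x\|_\infty\le1,\qquad \|G(x-\hat x)\|^2\le r\ \text{ whenever }J(x)\le J(x^{(0)}).\tag{5}$$
The second condition is a level-set bound as in [8, 9]. Since $J$ is coercive, every problem satisfies (5) after a change of gray-level unit, which rescales $\alpha$. Define
$$\delta_k=\frac{J(x^{(k)})-J(\hat x)}{\beta r},\qquad \mathcal E_k(a)=\sup_{\text{admissible problems}}\delta_k .$$

### 2.3. Test problems

Take $M>0$, $T\in[0,1]$, and a subspace $V\subset\mathbb R^r$ containing $\mathbf 1=(1,\dots,1)^T$. Let the columns of $G$ be an orthonormal basis of $V$, and set
$$A=I,\qquad\beta=2/M,\qquad Gy=(T+\phi'(T)/M)\mathbf 1 .$$
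This is a denoising problem with $G^TG=I$. Its solution satisfies $G\hat x=T\mathbf 1$, because with $t=Gx$,
$$\frac{J(x)-J(\hat x)}{\beta r}=\frac1r\sum_i\Big[\frac M2(t_i-T)^2+B(t_i)\Big],\tag{6}$$
where $B(u)=\phi(u)-\phi(T)-\phi'(T)(u-T)\ge0$. By (6), the problem is admissible if $\delta_0\le M/2$.

Define
$$\rho(u,v)=v-T+\frac{a(u)(v-u)+\phi'(u)-\phi'(T)}{M}.$$
The optimality condition for (4) says that $t^{(k)}=Gx^{(k)}$ is the unique vector of $V$ with
$$\rho(t^{(k-1)},t^{(k)})\perp V,\tag{7}$$
where $\rho$ acts entrywise. For $r=1$, a step from $u$ to $v$ therefore obeys
$$(a(u)+M)(v-u)=M(T-u)+\phi'(T)-\phi'(u).\tag{8}$$

## 3. LOWER BOUND FOR AN ARBITRARY FORM

**Theorem 1** *Let $\phi$ satisfy (2), let $a$ be any form, and let $k\ge2$. Then*
$$\mathcal E_k(a)\ge c\,\frac{\log k}{k^2}-\alpha .$$
*If $\phi$ is the Huber function, then*
$$\mathcal E_k(a)\ge c\Big(\frac{\log k}{k^2}+\frac{\alpha\log(1/\alpha)}k\Big).$$
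*Both bounds remain true when the supremum defining $\mathcal E_k$ is restricted to admissible test problems.*

Only test problems occur in this section, so $\mathcal E_k$ may be read in either sense.

Scalar problems will show that a fast form has small curvature at many points. Yet $a(0)\ge1$ for every form. An entry of $Gx$ then meets strong resistance when it leaves zero and almost none when it returns. We use this asymmetry to hold many entries near zero, far from their limit.

### 3.1. Scalar problems

Say that $a$ has *property* $(H_S)$ if
$$\min_Ia\le S/|I|\quad\text{for every closed interval }I\subset[\alpha,1/2]\text{ of length }|I|>0 .$$

**Lemma 1** *Let $k\ge1$, $\varepsilon=\mathcal E_k(a)<\infty$, and $\theta=\phi'(1)-\phi'(\alpha)\in[0,\alpha]$. Then $(H_S)$ holds for all $S\ge64k(\varepsilon+\theta)$. For the Huber function, $\theta=0$ and*
$$\varepsilon\ge\frac{\alpha\log(1/\alpha)}{16k}.\tag{9}$$

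*Proof.* Suppose that $I=[u,u+\ell]\subset[\alpha,1/2]$ and $m=\min_Ia>64k(\varepsilon+\theta)/\ell$. Take
$$r=1,\qquad T=3/4,\qquad t^{(0)}=u,\qquad M=\frac{m\ell}{2k}>32(\varepsilon+\theta).$$
The problem is admissible, since $\delta_0\le9M/32+\theta\le M/2$. By (8), a step from a point of $I$ goes to the right by at most $(M+\theta)/m\le\ell/k$. Hence $t^{(k)}\in I$, and (6) gives $\delta_k\ge M/32>\varepsilon$, a contradiction.

For (9), take $r=1$, $T=1$, $t^{(0)}=\alpha$ and $M=\alpha\log(1/\alpha)/(2k)$. On $[\alpha,1]$ we have $B=0$ and $a(u)\ge\alpha/u$. The problem is thus admissible, and (8) gives $u\le v\le\min\{1,u(1+M/\alpha)\}$. Therefore $t^{(k)}\le\alpha e^{kM/\alpha}=\sqrt\alpha\le1/2$, and $\delta_k\ge M/8$. ⋄

### 3.2. A problem on which small curvature is harmful

Fix $\eta=1/400$.

**Proposition 1** *Let $\phi$ satisfy (2), and let the form $a$ have property $(H_S)$ with $\alpha\le S\le\eta^6$. Then*
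$$\mathcal E_n(a)\ge S\exp(-nS/\eta^6),\qquad\forall n\ge1 .$$

We prescribe the trajectories of the entries of $Gx$, and choose how often each trajectory occurs so that (7) holds. Recovering a problem from inner-product conditions on its trajectory is an idea of performance estimation [12]. Step 3 is the successive approximation argument of the open mapping theorem.

*Proof.* Put
$$M=S/\eta^4\le\eta^2,\qquad\lambda=1+M/\eta^2\le2,\qquad b=a/M .$$
Then $b(0)\ge1/M$. Since $M/2\ge\alpha$, every closed interval $I\subset[M/2,1/2]$ contains a point where $b\le\eta^4/|I|$. Choose points
$$T\in[\tfrac14,\tfrac14+\eta],\qquad T^+\in[T+\eta,T+2\eta],\qquad T^-\in[T-2\eta,T-\eta]$$
at which $b\le\eta^3$. Choose $h_1\in[\eta^2,2\eta^2]$ with $b(h_1)\le\eta^2$, and let $h_i=\max\{2^{1-i}h_1,M\}$ for $i\ge2$. With these values of $M$ and $T$,
$$\rho(u,v)=v-T+b(u)(v-u)+f(u),$$
where $f(T)=0$ and $|f(u)|\le\alpha/M\le\eta^4$ for $u\ge0$. Note that $\rho$ is affine in $v$.

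**Step 1: balancing near zero.** *For every $i\ge2$ and $\xi\in[-\eta,\eta]$ there is a random variable $U$, taking at most three values in $[0,3h_i]$, such that*
$$\mathbb EU=h_i,\qquad\mathbb E\rho(U,h_{i-1})=\xi,\qquad Ub(U)\le3\eta^4.\tag{10}$$

Write $h=h_i$ and $h'=h_{i-1}\in[h,2h]$. Choose $v_1\in[h/2,h]$ with $b(v_1)\le2\eta^4/h$, and $v_2\in[2h,3h]$ with $b(v_2)\le\eta^4/h$. The last condition in (10) holds at $0$, $v_1$ and $v_2$. For $v\in\{v_1,v_2\}$,
$$|\rho(v,h')+T|\le2\eta^2+3\eta^4+\eta^4\le\eta,$$
whereas
$$\rho(0,h')+T\ge h'/M-\eta^4\ge1-\eta .$$
The law on $\{v_1,v_2\}$ with mean $h$ gives $\mathbb E\rho(U,h')\le\eta-T<-\eta$. The law on $\{0,v_2\}$ with mean $h$ puts mass at least $1/2$ at zero, so it gives $\mathbb E\rho(U,h')\ge1/2-\eta-T>\eta$. A mixture of the two laws satisfies (10).

**Step 2: approximating elementary matrices.** A *path* is a vector $u=(u_0,\dots,u_n)\in[0,1/3]^{n+1}$, completed by $u_{-1}=0$ and $u_{n+1}=T$. Associate with it
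$$\rho_m=\rho(u_{m-1},u_m)\quad(1\le m\le n),\qquad d_l=u_l-u_{l-1}\quad(0\le l\le n+1),$$
and the matrix $R(u)=(\rho_md_l)_{m,l}$. For matrices of this size put
$$\|X\|_\lambda=\sum_{m,l}\lambda^{\max(m,l)}|X_{ml}|.$$
The symbols $e_k,e_j$ denote unit vectors. We prove the following claim.

*For every $1\le k\le n$, every $0\le j\le n+1$ and each sign, there are a finitely supported law $\nu_{kj}^\pm$ on paths and a number $\xi$ of that sign, with $\eta\le|\xi|\le2\eta$, such that*
$$\Big\|\int R\,d\nu^\pm_{kj}-\xi T\,e_ke_j^T\Big\|_\lambda\le\tfrac12|\xi|T\Lambda,\qquad\Lambda=\lambda^{\max(k,j)}.\tag{11}$$

Let $\xi=T^\pm-T$ if $k\ge j$, and $\xi=\pm\eta$ if $k<j$. Choose the entries of the path independently, as follows.

- For $j\le l\le n$, set $u_l=T$, except that $u_k=T^\pm$ if $k\ge j$.
- If $j\ge1$, set $u_{j-1}=h_1$.
- For $0\le l\le j-2$, draw $u_l$ from Step 1 with $i=j-l$. Use the target $\xi$ if $l=k-1$, and the target $0$ otherwise.

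Such a path stays near zero and jumps to about $T$ at time $j$. We bound the two terms of
$$\mathbb ER=(\mathbb E\rho)(\mathbb Ed)^T+\mathrm{Cov}(\rho,d).$$

*The means.* For $m<j$, independence and (10) show that $\mathbb E\rho_m$ equals $\xi$ if $m=k$ and zero otherwise. For $m\ge j$, the number $\rho_m$ is deterministic, and $u_m-T$ equals $\xi$ if $m=k$ and zero otherwise. The remainder $b(u_{m-1})d_m+f(u_{m-1})$ has modulus at most $\eta^2/3+\eta^4$ when $m=j$. When $m>j$, it vanishes unless $m\in\{k,k+1\}$, and then has modulus at most $3\eta^4$. Thus
$$\|\mathbb E\rho-\xi e_k\|_1\le\eta^2 .$$

The vector $\mathbb Ed-Te_j$ lists the increments of $\mathbb Eu_l-T\,1_{\{l\ge j\}}$. This sequence starts from $0$ at $l=-1$, and is nondecreasing and at most $h_1$ up to $l=j-1$. Afterwards it is zero, except for the value $\xi$ at $l=k$ if $k\ge j$. Thus
$$\|\mathbb Ed-Te_j\|_1\le2h_1+2|\xi|\le5\eta .$$
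Both mean vectors vanish beyond the index $\max(k,j)+1$. Consequently
$$\|(\mathbb E\rho)(\mathbb Ed)^T-\xi Te_ke_j^T\|_\lambda\le\lambda\Lambda\big(2\eta\cdot5\eta+\eta^2(T+5\eta)\big)\le22\eta^2\Lambda .\tag{12}$$

*The covariances.* We have $\mathrm{Cov}(\rho_m,u_l)=0$ unless $0\le l\le j-2$ and $m\in\{l,l+1\}$. In that case $1\le m<j$, so (10) and $u_m\ge0$ give $\rho_m\ge-T-4\eta^4\ge-1/3$. Hence $\mathbb E|\rho_m|\le\eta+2/3\le1$. Since $|u_l-\mathbb Eu_l|\le2h_{j-l}$,
$$|\mathrm{Cov}(\rho_m,u_l)|\le2h_{j-l}.$$
The variable $u_l$ occurs only in $d_l$ and $d_{l+1}$. It therefore contributes to at most four entries of $\mathrm{Cov}(\rho,d)$, each of weight at most $\lambda^{l+1}$. Summing over $i=j-l$,
$$\|\mathrm{Cov}(\rho,d)\|_\lambda\le8\lambda^j\sum_{i\ge2}h_i\lambda^{1-i}\le8\lambda^j\Big(h_1+\frac M{\lambda-1}\Big)\le24\eta^2\Lambda.\tag{13}$$
As $46\eta^2\le\eta/8\le|\xi|T/2$, the bounds (12) and (13) prove (11).

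**Step 3: exact cancellation.** Given a matrix $X$, define the positive measure
$$\mu_X=\sum_{k,j}\frac{|X_{kj}|}{|\xi|T}\,\nu_{kj}^{\pm}.$$
In each term the sign is opposite to that of $X_{kj}$, and $\xi$ is the corresponding number from Step 2. The mass of $\mu_X$ is at most $(4/\eta)\|X\|_\lambda$. By (11),
$$\Big\|X+\int R\,d\mu_X\Big\|_\lambda\le\tfrac12\|X\|_\lambda .$$

Start with $\nu=\nu^+_{1,n+1}$, under which $u_n=h_1$. Set
$$X_0=\int R\,d\nu,\qquad X_{i+1}=X_i+\int R\,d\mu_{X_i}.$$
By (11), $\|X_0\|_\lambda\le\frac32\eta T\lambda^{n+1}\le\eta\lambda^n$, and so $\|X_i\|_\lambda\le2^{-i}\eta\lambda^n$. The measure $\nu+\sum_i\mu_{X_i}$ has mass at most $1+8\lambda^n$, and $R$ has integral zero against it. Its support is finite, because only finitely many laws $\nu_{kj}^\pm$ are involved. After normalization we obtain a probability $\pi$, with finite support $\Omega$, such that
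$$\int R\,d\pi=0,\qquad\pi\{u_n=h_1\}\ge\lambda^{-n}/9.\tag{14}$$

**Step 4: the denoising problem.** Regard $u_l$, $d_l$ and $\rho_m$ as functions on $\Omega$, and let
$$V=\mathrm{span}\{u_0,\dots,u_n,\mathbf 1\}=\mathrm{span}\{d_0,\dots,d_{n+1}\}.$$
For a probability $\pi'$ on $\Omega$ with positive weights, set $t^{(0)}=u_0$ and define $t^{(m)}\in V$ by
$$\rho(t^{(m-1)},t^{(m)})\perp V\quad\text{in }L^2(\pi').$$
Each step solves a positive definite linear system. Since $a$ and $\phi'$ are continuous, $t^{(n)}$ depends continuously on $\pi'$. For $\pi'=\pi$, (14) gives $t^{(m)}=u_m$ for all $m\le n$. As $T-h_1>1/5$, there is a nearby $\pi'$ with rational weights $r_\omega/r$ for which
$$\int(t^{(n)}-T)^2d\pi'\ge\lambda^{-n}/225 .$$

Repeat each coordinate $\omega\in\Omega$ exactly $r_\omega$ times. This embeds $V$ in $\mathbb R^r$ and defines a test problem. By (7), its iterates from $t^{(0)}$ are the $t^{(m)}$. It is admissible, since $\delta_0\le M/18+\alpha/3\le M/2$. Finally, (6) gives
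$$\delta_n\ge M\lambda^{-n}/450\ge S\exp(-nS/\eta^6).\qquad ⋄$$

### 3.3. Proof of Theorem 1

We may assume that $\varepsilon=\mathcal E_k(a)$ is finite. Let $S=128k(\varepsilon+\alpha)$ in general, and $S=128k\varepsilon$ for the Huber function. In both cases Lemma 1 gives $(H_S)$ and $S\ge\alpha$.

We claim that $S\ge\eta^6(\log k)/k$. This is clear if $S>\eta^6$. Otherwise Proposition 1 gives
$$S/k\ge\varepsilon\ge S\exp(-kS/\eta^6),$$
which proves the claim. The first bound of the theorem follows. The second follows by combining the claim with (9). ⋄

**Remark.** The lower bounds also hold for one-dimensional signals with first-order differences, if $A$ is a general injective matrix. Given a test problem, let $t\in\mathbb R^r$ be the vector of differences of $x\in\mathbb R^{r+1}$, and use the data term
$$\|t-(T+\phi'(T)/M)\mathbf 1\|^2+N\,\mathrm{dist}(t,V)^2+x_1^2 .$$
Start from the same $t^{(0)}$, with $x_1=0$. Only nonnegative terms are added to (6), and $\delta_0$ is unchanged, so the problem is admissible. As $N\to\infty$, each $t^{(k)}$ tends to that of the test problem.

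## 4. CONVERGENCE RATE FOR A THIRD FORM

Section 3 suggests a curvature that is small away from zero but does not fall abruptly. For $1\le L\le1/\alpha$, let
$$a_L(t)=\frac1{(1+L|t|)^2}+\frac{2\alpha L}{1+L|t|}.$$
This is a form. Indeed, with $u=1+L|t|$,
$$a_L(t)=\frac{1+2\alpha Lu}{u^2}\ge\frac{1+\alpha L(u+1)}{1+|t|L(u+1)}\ge\min\Big\{1,\frac\alpha{|t|}\Big\}\ge w(t).$$

**Theorem 2** *Let $\phi$ satisfy (2), let $1\le L\le1/\alpha$, and put $\Gamma_L=3/L+12\alpha\log(1+L)$. For all $k\ge2$,*
$$\mathcal E_k(a_L)\le\frac{6\Gamma_L+54L\,2^{-k/(26L)}}k.\tag{15}$$
*In particular, for $L=\max\{1,\min\{1/\alpha,\ k/(52\log_2k)\}\}$,*
$$\mathcal E_k(a_L)\le C\Big(\frac{\log k}{k^2}+\frac{\alpha\log(1/\alpha)}k\Big).\tag{16}$$

As in mirror descent [13], and in the analysis of damped reweighting in [11], progress is measured by a Bregman distance. Here its generating function has second derivative $a_L$.

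*Proof.* Write $a=a_L$. We use only that $a$ is even and nonincreasing on $\mathbb R_+$, that $w\le a\le a_L$, and that
$$\Big|\int_t^{t'}|a(s)-a(t)|\,ds\Big|\le3L\,a(t)(t'-t)^2,\qquad\forall t,t'.\tag{17}$$
To check (17), let $z(s)=(1+L|t|)/(1+L|s|)-1$. Then
$$|a(s)-a(t)|\le(2|z|+z^2)\,a(t),\qquad|z|\le\frac{L|s-t|}{1+L|s|}.$$
Between $t$ and $t'$, the integral of $2|z|$ is at most $L(t'-t)^2$. That of $z^2$ is at most $L^2(t'-t)^2\int_{\mathbb R}(1+L|s|)^{-2}ds=2L(t'-t)^2$.

Consider an admissible problem, and write $t=Gx^{(k)}$ and $t'=Gx^{(k+1)}$. The quadratic in (4) majorizes $J$ and is minimal at $x^{(k+1)}$. Together with the convexity of $\phi$, this gives the usual three-point inequality: for any $x$, with $\tau=Gx$,
$$\frac{J(x^{(k+1)})-J(x)}\beta\le\frac12\sum_ia(t_i)\big[(t_i-\tau_i)^2-(t_i'-\tau_i)^2\big].\tag{18}$$
The choice $x=x^{(k)}$ yields
$$\frac1{2r}\sum_ia(t_i)(t_i'-t_i)^2\le\delta_k-\delta_{k+1}.\tag{19}$$
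So $\delta_k$ is nonincreasing and (5) applies to every iterate.

From now on take $x=\hat x$, so that $|\tau_i|\le1$. First, (18) gives $\delta_1\le a(0)/2\le3/2$. Next, define
$$D_k=\frac1r\sum_i\int_{\tau_i}^{t_i}a(s)(s-\tau_i)\,ds\ge0 .$$
For $s\ge0$ we have
$$sa(s)\le\frac1{4L}+2\alpha,\qquad F(s):=\int_0^sa\le\frac1L+2\alpha\log(1+Ls).$$
The $i$th integral in $D_k$ is thus at most $(1/(4L)+2\alpha)|t_i|+F(|t_i|)+F(1)$. By (5), the mean of the $|t_i|$ is at most $2$. Jensen's inequality gives
$$D_k\le\frac5{2L}+4\alpha+6\alpha\log(1+L)\le\Gamma_L.\tag{20}$$

Inequality (18) can be rewritten as
$$D_{k+1}-D_k+\delta_{k+1}\le\frac1r\sum_i\int_{t_i}^{t_i'}(a(s)-a(t_i))(s-\tau_i)\,ds .$$
Since $a$ is even and nonincreasing on $\mathbb R_+$,
$$\int_{t_i}^{t_i'}(a(s)-a(t_i))\,s\,ds=\int_{|t_i|}^{|t_i'|}(a(s)-a(t_i))\,s\,ds\le0 .$$
We bound the part containing $\tau_i$ by (17) and (19), and obtain
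$$D_{k+1}-D_k+\delta_{k+1}\le6L(\delta_k-\delta_{k+1}).$$
Summing and using (20),
$$n\,\delta_{k+n}\le\Gamma_L+6L\,\delta_k,\qquad\forall k\ge0,\ n\ge1.\tag{21}$$

Let $N=\lceil12L\rceil\le13L$. By (21), $\delta_{j+N}\le\Gamma_L/(12L)+\delta_j/2$. Starting from $\delta_1\le3/2$, we deduce for $j\ge1$ that
$$\delta_j\le\frac{\Gamma_L}{6L}+\frac32\,2^{-\lfloor(j-1)/N\rfloor}\le\frac{\Gamma_L}{6L}+3\cdot2^{-j/(13L)}.$$
Now apply (21) from $j=\lceil k/2\rceil$, with $n=\lfloor k/2\rfloor\ge k/3$. This proves (15).

If $k\ge52\log_2k$, the stated choice of $L$ gives $L2^{-k/(26L)}\le L/k^2\le1/L$ and $1/L\le\alpha+52(\log_2k)/k$. Then (15) implies (16). For the finitely many other $k$, use $\delta_k\le3/2$. ⋄

## 5. THE MAIN FORMS VERSUS THE BEST FORM

In this section $\phi$ is the Huber function with $\alpha\le1/4$.

**Corollary 1** *For all $k\ge2$,*
$$\inf_a\mathcal E_k(a)\asymp\frac{\log k}{k^2}+\frac{\alpha\log(1/\alpha)}k .$$
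*The orders of $\mathcal E_k$ for the two main forms are those in Table 1.*

| Form | $2\le k\le c/\alpha$ | $k\ge C\alpha^{-1}\log(1/\alpha)$ |
|---|---|---|
| Additive | $1/k$ | $1/k$ |
| Multiplicative | $1/k$ | $\alpha\log(1/\alpha)/k$ |
| Best for the given $k$ | $(\log k)/k^2$ | $\alpha\log(1/\alpha)/k$ |

Table 1. Worst-case errors for the Huber function, up to absolute constants.

*Proof.* Theorems 1 and 2 give the formula, and hence the last row.

For both main forms, the upper bound $O(1/k)$ follows from the argument of [8]. Inequality (18) holds for every form. Using $a\le1$ and $x=x^{(k)}+\gamma(\hat x-x^{(k)})$ with $\gamma\in[0,1]$, it gives $\delta_{k+1}\le(1-\gamma)\delta_k+\gamma^2/2$. With $\gamma=2/(k+2)$, induction yields $\delta_k\le2/(k+2)$ for $k\ge1$.

For $a=1$, Lemma 1 with $I=[1/4,1/2]$ gives $\mathcal E_k\ge1/(256k)$.

For $a=w$, property $(H_S)$ holds for all $S\ge\alpha$, as one sees at the right endpoint of $I$. If $k\le\eta^6/\alpha$, Proposition 1 with $S=\eta^6/k$ gives $\mathcal E_k(w)\ge\eta^6/(ek)$.

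Finally, $1/w$ is at least $1$ and is $(1/\alpha)$-Lipschitz, so $|w(s)-w(t)|\le w(t)|s-t|/\alpha$. Thus (17) holds for $w$ with $L=1/\alpha$, and so does (15). For $k\ge52\alpha^{-1}\log_2(1/\alpha)$, this bound matches (9). ⋄

A regularization term at an edge of unit height has size about $\alpha$, so a natural target is $\delta_k\le\epsilon\alpha$ with $\epsilon$ fixed. As $\alpha\to0$, both main forms need on the order of $1/\alpha$ iterations to guarantee it. The best form needs on the order of
$$\sqrt{\alpha^{-1}\log(1/\alpha)}$$
iterations. In this regime the tightest majorant is far from the best one.

Every such gain is preceded by a period without gain.

**Corollary 2** *If a form satisfies $\mathcal E_k(a)\le1/(Lk)$ for some $k\ge1$ and $L>0$, then $\mathcal E_n(a)\ge c/n$ for all $1\le n\le cL$.*

*Proof.* For $n\le\eta^6L/128$, the number $S=\eta^6/n$ is at least $128k\,\mathcal E_k(a)$. Lemma 1 gives $(H_S)$ and $S\ge\alpha$. Proposition 1 then gives $\mathcal E_n(a)\ge\eta^6/(en)$. ⋄

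In particular, a form that is optimal at a large $k\le1/\alpha$ does no better than the additive form, up to constants, during the first $ck/\log k$ iterations. The dependence of $L$ on $k$ in Theorem 2 is therefore unavoidable.

## 6. CONCLUDING REMARKS

For the Huber function and the class (5), we have found the best worst-case rate of HQ regularization with a fixed form. The multiplicative form attains it after about $\alpha^{-1}\log(1/\alpha)$ iterations. During the first $c/\alpha$ iterations, both main forms miss it by a factor of order $k/\log k$.

Keeping the form fixed matters. Make one step with $a_1$, and then $48\cdot2^m$ steps with $a_{2^m}$ for $m=0,1,\dots$, while $2^m\le1/\alpha$. By (21), the errors $\varepsilon_m$ at the ends of these phases satisfy
$$\varepsilon_m\le\frac{\Gamma_{2^m}}{48\cdot2^m}+\frac{\varepsilon_{m-1}}8,\qquad\varepsilon_{-1}\le\frac32 .$$
Since $\Gamma_{L/2}\le2\Gamma_L$, induction gives $\varepsilon_m\le2^{-m}\Gamma_{2^m}$. Hence $\delta_k\le C(k^{-2}+\alpha k^{-1}\log k)$ for all $2\le k\le1/\alpha$, which removes the logarithm from the first term. We prove no lower bound for such varying forms. Extrapolation, which gives the additive iteration the rate $O(1/k^2)$ [14], also lies outside (3).

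The lower bounds are worst-case statements. The hard problem, including $\beta$ and the starting point, depends on the form and on $k$. Its number of rows is not controlled, and our constants are very far from optimal. We do not know whether the bounds hold for $A=I$ with differences on a pixel grid, and we have not tested $a_L$ on images.
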